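# Optimal weights for Stein–Laplace and other characterization-based goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A characterization becomes a goodness-of-fit test only after its empirical discrepancy has been weighted and aggregated. We determine the most efficient way of doing this for every local alternative. For the Stein–Laplace characterization of the Pareto family with unknown shape, no monotone norm improves on a suitably weighted $L^2$ norm. The optimal weight is unique and is obtained from an obstacle problem. It is fully efficient exactly when the score is, up to sign and nuisance terms, the Stein transform of a completely monotone function. In all other cases it is discrete. An explicit weight gives an omnibus test that is at least as efficient as the signed integral test in every direction, and one data-driven test reaches the optimum in all directions at once. These efficiencies are exact limits of sample-size ratios. The obstacle formula holds for every characterization with a nonnegative covariance kernel, and it also gives the best Cramér–von Mises weight against an arbitrary score. For a general kernel, weighted $L^2$ tests retain at least the fraction $2/\pi$ of the best efficiency of any monotone norm, and this constant is sharp.

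## 1 Introduction

The Pareto type-I law $\mathcal P(\alpha)$, $\alpha>0$, is the basic model for heavy tails above a known endpoint. Its density is $p_\alpha(x):=\alpha x^{-\alpha-1}$, $x\ge1$. Given independent observations $X_1,\dots,X_n$ from a distribution $F$ on $[1,\infty)$, the hypothesis of interest is
$$H_0:F\in\{\mathcal P(\alpha):\alpha>0\}.$$
With $\widehat\alpha_n:=n/\sum_j\log X_j$, Bhati, Ebner and Khandelwal (2026) test $H_0$ through the Stein–Laplace discrepancy
$$D_n(t):=\widehat\alpha_ne^{-t}-\frac1n\sum_{j=1}^n\Big(t+\frac{\widehat\alpha_n+1}{X_j}\Big)e^{-tX_j}.$$
Their statistic $S_n:=\int_0^\infty D_n^2\,dt$ is omnibus, whereas $T_n:=\int_0^\infty D_n\,dt$ is not. They leave open which departures the discrepancy represents weakly and how $S_n$ should be weighted. Bhati and Khandelwal (2026) aggregate a related discrepancy in three different ways.

The same choices arise throughout goodness-of-fit testing. Weights were introduced by Anderson and Darling (1952) for the empirical distribution function, and they are part of the Laplace-transform tests of Baringhaus and Henze (1991) and Henze (1993). The usual approach fixes a one-parameter family of weights and computes local Bahadur efficiencies for a list of alternatives (Cuparić et al., 2019; Meintanis et al., 2022). The required eigenvalues can be approximated numerically (Ebner et al., 2024), and the spectra of Gaussian-weighted normality tests have recently been analysed (Ebner et al., 2026; Gkoumas et al., 2026). Allison and Santana (2015) and Tenreiro (2019) select the tuning parameter from the data.

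The closest earlier results concern the empirical distribution function. Gregory (1980) constructed weighted Cramér–von Mises tests with limiting efficiency one against particular alternatives. Nikitin (1995, Chapter 6) describes the alternatives for which a given test is locally optimal. Berk and Jones (1979) found a test that dominates the weighted Kolmogorov tests. To our knowledge, the optimum over all weights and norms against an arbitrary local alternative has not been determined, even in that classical case.

In the present paper we determine it. Let $h$ be the efficient score of an alternative, and let $\delta_h(t)$ be the drift that it produces in the discrepancy. A test that increases with the modulus of the discrepancy cannot prefer $h$ to a direction $g$ with $\delta_g\ge|\delta_h|$. For the Stein–Laplace characterization, this turns out to be the only obstruction. The best efficiency is
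$$e_*(h)=\frac{\min\{\|g\|^2:\ \delta_g(t)\ge|\delta_h(t)|\text{ for all }t\}}{\|h\|^2},$$
and the minimizer yields the unique optimal $L^2$ weight. The formula holds whenever the covariance kernel of the discrepancy is nonnegative. Without this condition, the restriction to $L^2$ norms costs at most a factor $2/\pi$.

Several of our tools are classical. The constant $2/\pi$ and the Gaussian averaging behind it come from the little Grothendieck theorem (see Pisier, 2012). The eigenvalue bound is Schur's test, the obstacle problem is a form of Gauss's variational problem in potential theory, and the optimality criterion parallels the equivalence theorem of Kiefer and Wolfowitz (1960).

Section 2 defines the tests, and Section 3 derives their exact efficiency with estimated shape. Section 4 solves the optimization problem for a general characterization. Section 5 treats the Stein–Laplace tests, Section 6 treats two classical families, and Section 7 discusses the scope of the results.

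## 2 Weighted goodness-of-fit tests for the Pareto law

### 2.1 Rules for aggregating the discrepancy

For $a>0$, $t\ge0$ and $x\ge1$, put
$$\chi_{a,t}(x):=\frac1{1+t}\Big(t+\frac{a+1}x\Big)e^{-t(x-1)},\qquad \psi_{a,t}:=\chi_{a,t}-\frac a{1+t}.$$
The function $\chi_{a,t}$ is bounded by $a+1$ and decreases to zero. By Theorem 1 of Bhati, Ebner and Khandelwal (2026), all the $\psi_{a,t}(X)$ are centered if and only if $X\sim\mathcal P(a)$. We use the normalized discrepancy
$$\Delta_n(t):=\frac1n\sum_{j=1}^n\psi_{\widehat\alpha_n,t}(X_j)=-\frac{e^tD_n(t)}{1+t}.$$
The normalization only relabels the weights. If no observation equals one, $\Delta_n$ belongs to the space $C_0$ of continuous functions vanishing at infinity.

A *rule* is a continuous seminorm $\Phi$ on $C_0$, and the associated test rejects for large $\Phi(\Delta_n)$. The rule is *monotone* if $|f|\le|f'|$ implies $\Phi(f)\le\Phi(f')$. Examples are the $L^p(w)$ norms for finite measures $w$, suprema with bounded weights, and maxima or sums of these. In particular,
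$$S_n=\int_0^\infty\Delta_n^2(t)(1+t)^2e^{-2t}\,dt .$$
The statistic $|T_n|$ corresponds to the signed rule $|\int f\,d\mu|$ with $d\mu=(1+t)e^{-t}dt$.

We allow a rule $\Phi_a$ to depend on the fitted shape $a=\widehat\alpha_n$. In that case we require $a\mapsto\Phi_a$ to be continuous, uniformly on the unit ball of $C_0$, and we write $\Phi:=\Phi_\alpha$.

### 2.2 Exact calibration

Let $\widehat G_n$ be the empirical distribution function of the variables $\widehat\alpha_n\log X_j$, and let $G$ be the standard exponential distribution function. Define
$$\Delta_n^a(t):=\int\chi_{a,t}(e^{y/a})\,d(\widehat G_n-G)(y),\tag{1}$$
so that $\Delta_n=\Delta_n^{\widehat\alpha_n}$. Under $H_0$, the function $\widehat G_n$ has a parameter-free law and is independent of $\widehat\alpha_n$. Put
$$\pi_n(a,x):=\mathbb P_{H_0}[\Phi_a(\Delta_n^a)\ge x],\qquad \widehat p_n:=\pi_n\big(\widehat\alpha_n,\Phi_{\widehat\alpha_n}(\Delta_n)\big).$$
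Rejecting when $\widehat p_n\le\beta$ gives a test of level $\beta$ for every $n$.

**Remark 1.** Let $F$ be non-Pareto with $0<\mathbb E_F[\log X]<\infty$. Then $\Delta_n$ converges uniformly, almost surely, to a function that is analytic on $(0,\infty)$ and not identically zero. Under $H_0$ we have $\|\Delta_n^a\|_\infty\le(a+1)\|\widehat G_n-G\|_\infty\to0$. Hence an $L^2(w)$ test is consistent against every such $F$ if the support of $w$ contains an interval. We call tests with this consistency property *omnibus*.

## 3 Asymptotics

Fix $\alpha>0$. Expectations without a subscript refer to $\mathcal P(\alpha)$. Let $\mathbb H$ be the orthogonal complement of $1$ and $\log x$ in $L^2(\mathcal P(\alpha))$. The projection of $\psi_{\alpha,t}$ onto $\mathbb H$ is
$$\phi_t(x):=\psi_{\alpha,t}(x)-\alpha^2c(t)\Big(\log x-\frac1\alpha\Big),\qquad c(t):=\operatorname{Cov}[\psi_{\alpha,t}(X),\log X].$$
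By dominated convergence, $t\mapsto\phi_t$ is continuous in $\mathbb H$ and vanishes at infinity. Define
$$K(s,t):=\langle\phi_s,\phi_t\rangle,\qquad\delta_g(t):=\langle g,\phi_t\rangle,\qquad\sigma_\Phi:=\sup_{\|g\|\le1}\Phi(\delta_g),$$
and, with the convention $0/0:=0$,
$$e(\Phi,h):=\frac{\Phi(\delta_h)^2}{\sigma_\Phi^2\|h\|^2}.\tag{2}$$

We consider alternatives $F_\theta$ with densities $f_\theta$ such that, as $\theta\downarrow0$,
$$\int_1^\infty(1+\log x)\,|f_\theta-(1+\theta h_0)p_\alpha|\,dx=o(\theta),\qquad \mathbb E_{F_\theta}[\log^2X]=O(1).\tag{3}$$
Here $h_0\in L^2(\mathcal P(\alpha))$ is the score. Its projection $h$ onto $\mathbb H$ is assumed to be nonzero.

### 3.1 Local alternatives and moderate deviations

**Lemma 1.** Let $a\to\alpha$, $\theta\to0$ and $L:=n\theta^2\to\infty$.

(a) Under $F_\theta$, we have $\widehat\alpha_n\to\alpha$ in probability. Both $\Delta_n$ and $\Delta_n^a$ equal $\theta\delta_h+o_{\mathbb P}(\theta)$ in $C_0$.

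(b) For $g\in\mathbb H$ and $\varepsilon>0$,
$$\liminf L^{-1}\log\mathbb P_{H_0}\big[\|\Delta_n^a-\theta\delta_g\|_\infty<\varepsilon\theta\big]\ge-\|g\|^2/2 .$$

(c) If $\sigma_\Phi>0$, then $L^{-1}\log\pi_n(a,\theta)\to-1/(2\sigma_\Phi^2)$.

*Proof.* Let $F_n$ be the empirical distribution function, and set
$$r_n:=\sup_{x\ge1}|F_n(x)-1+x^{-\alpha}|+\Big|\frac1n\sum_j\log X_j-\frac1\alpha\Big|,\qquad\bar\phi_n(t):=\frac1n\sum_j\phi_t(X_j).$$
We first prove the deterministic bounds
$$\|\bar\phi_n\|_\infty\le Cr_n,\qquad\|\Delta_n^a-\bar\phi_n\|_\infty=o(r_n)\quad\text{as }a\to\alpha,\ r_n\to0.\tag{4}$$
The first follows by integration by parts. For the second, write $\psi_{a,t}=\psi_{\alpha,t}+(a-\alpha)\dot\psi_t$, where
$$\dot\psi_t(x):=\frac{x^{-1}e^{-t(x-1)}-1}{1+t}.$$
This function is monotone and bounded by one. Differentiating the characterizing identity in $a$ gives $\mathbb E[\dot\psi_t(X)]=c(t)$. The sample mean of $\dot\psi_t$ is therefore $c(t)+O(r_n)$, uniformly in $t$. Expanding $\widehat\alpha_n$ yields $\|\Delta_n-\bar\phi_n\|_\infty=O(r_n^2)$.

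It remains to compare $\Delta_n^a$ with $\Delta_n$. We have $\|\widehat G_n-G\|_\infty=O(r_n)$. By (1), it thus suffices to show that the total variation of
$$y\mapsto\chi_{a,t}(e^{y/a})-\chi_{\alpha,t}(e^{y/\alpha})$$
tends to zero as $a\to\alpha$, uniformly in $t$. Take $a_k\to\alpha$ and $t_k\to t\in[0,\infty]$, and substitute $y=z/(1+t_k)$. The derivatives of the two terms with respect to $z$ are negative and have the same pointwise limit, which is $-\alpha^{-1}e^{-z/\alpha}$ if $t=\infty$. Their integrals converge to the integral of that limit. Scheffé's lemma completes the proof of (4).

(a) Condition (3), the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and Chebyshev's inequality give $r_n=O_{\mathbb P}(\theta)$. They also show that $\bar\phi_n$ is within $O_{\mathbb P}(n^{-1/2})$ of its mean. This mean is $\theta\delta_h+o(\theta)$ by (3), because $|\phi_t(x)|\le C(1+\log x)$. Now apply (4).

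(b) By density we may assume that $g$ is bounded. Under the density $(1+\theta g)p_\alpha$, the event has probability tending to one by (a). The log-likelihood ratio $\sum_j\log(1+\theta g(X_j))$ then has mean $L\|g\|^2/2+o(L)$ and variance $O(L)$. A change of measure gives the bound.

(c) The lower bound follows from (b) on taking $\Phi(\delta_g)>1$ with $\|g\|$ close to $1/\sigma_\Phi$.

For the upper bound, fix a small $\varepsilon>0$ and large constants $M$ and $R$. The DKW and Bernstein inequalities give $\mathbb P[r_n>M\theta]\le4e^{-c_0M^2L}$ eventually, with $c_0>0$ independent of $M$. On the complementary event, (4) gives $\Phi_a(\Delta_n^a)=\Phi(\bar\phi_n)+o(\theta)$.

Define $\phi_t^R$ by replacing $\log x-1/\alpha$ in $\phi_t$ with the centered version of $\min(\log x,R)$. Since $\mathbb E[(\log X-R)_+^k]=k!\,\alpha^{-k}e^{-\alpha R}$, Bernstein's inequality gives
$$\mathbb P[\Phi(\bar\phi_n-\bar\phi_n^R)>\varepsilon\theta]\le2\exp\{-c_1\varepsilon^2L/(e^{-\alpha R}+\theta)\}.$$

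As $C_0$ is separable, $\Phi$ is the supremum of countably many linear functionals $\ell$ with $|\ell|\le\Phi$. For each of them, $\ell(\phi_\cdot(X))$ has variance $\sup_{\|g\|\le1}\ell(\delta_g)^2\le\sigma_\Phi^2$. Thus $W:=n\Phi(\bar\phi_n^R)$ is the supremum of an empirical process. Its functions are centered, are bounded by some $b=b(R)$, and have variances at most $v:=(\sigma_\Phi+\varepsilon)^2$ when $R$ is large. For such a supremum, Bousquet (2002) proves
$$\mathbb P[W\ge\mathbb EW+s]\le\exp\{-s^2/(2nv+4b\,\mathbb EW+2bs/3)\}.$$
Here $\mathbb EW=O(\sqrt n)=o(n\theta)$ by the DKW inequality. For $s=(1-3\varepsilon)n\theta$, the exponent is $-(1-3\varepsilon)^2L/(2v)+o(L)$. Let $M,R\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2 Exact efficiency

Fix a power $\gamma\in(0,1)$. Let $N(\beta,\theta)$ be the least sample size from which on the level-$\beta$ test has power at least $\gamma$ at $F_\theta$, and put
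$$n_0:=\frac{2\log(1/\beta)}{\theta^2\|h\|^2}.$$
This is the natural benchmark. For $f_\theta=(1+\theta h)p_\alpha$ with bounded $h$, the change of measure above shows that no test can manage with fewer than $(1-o(1))n_0$ observations.

**Theorem 1.** Assume (3) and $\sigma_\Phi>0$. If $\theta\to0$ and $n\theta^2\to\infty$, then under $F_\theta$
$$\frac{-2\log\widehat p_n}{n\theta^2\|h\|^2}\xrightarrow{\mathbb P}e(\Phi,h).$$
Consequently, $n_0/N(\beta,\theta)\to e(\Phi,h)$ as $\beta$ and $\theta$ tend to zero at arbitrary relative rates.

*Proof.* By Lemma 1(a), the observed statistic is $\theta\Phi(\delta_h)+o_{\mathbb P}(\theta)$. Lemma 1(c) holds along all sequences, hence uniformly for $a$ in any neighbourhood shrinking to $\alpha$. Monotonicity of $\pi_n(a,\cdot)$ gives the first claim.

The test rejects exactly when the displayed ratio is at least $n_0/n$. Boundedness of $n_0/n$ forces $n\theta^2\to\infty$. The power therefore tends to one if $\limsup n_0/n<e(\Phi,h)$, and to zero if $n_0/n$ has a finite limit above $e(\Phi,h)$. ∎

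The double limit contains the local exact Bahadur efficiency and the Pitman efficiency at small levels as its two extreme cases.

## 4 Optimal aggregation of a general characterization

In this section, $\mathbb H$ is any separable real Hilbert space and $t$ ranges over a locally compact separable metric space. The map $t\mapsto\phi_t\ne0$ is continuous and vanishes at infinity. We keep the definitions of $K$, $\delta_h$ and $e(\Phi,h)$.

Suppose that a scaled discrepancy converges under contiguous alternatives to a Gaussian process with kernel $K$ and drift proportional to $\delta_h$. Then (2) is its local approximate Bahadur efficiency, and also the limit of its Pitman efficiency as the level tends to zero (see Wieand, 1976; Nikitin, 1995). It is the quantity tabulated in the studies cited in Section 1.

For a measure $w$, write
$$\lambda_1(w):=\sup_{\|g\|\le1}\int\delta_g^2\,dw,\qquad e(w,h):=\frac{\int\delta_h^2\,dw}{\lambda_1(w)\|h\|^2}.$$
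If $w$ is finite, $\lambda_1(w)$ is the largest eigenvalue of $C_w:=\int\phi_t\otimes\phi_t\,dw$. We use the same notation for infinite Radon measures with $\lambda_1(w)<\infty$.

Let $e_p(h)$ be the supremum of (2) over all $L^p$ rules with finite weights, where $p=\infty$ stands for weighted suprema. Let $e_*(h)$ be the supremum over all monotone rules. By truncation, compactly supported weights suffice in $e_p$. Multiplying $\phi_t$ by a positive continuous function therefore leaves $e_p$ unchanged.

We use the theorem of Mazur and Orlicz (1953). Let $q$ be a sublinear functional on a real vector space, and let vectors $v_t$ and numbers $b_t$ satisfy $\sum_ic_ib_{t_i}\le q(\sum_ic_iv_{t_i})$ for all finite families $c_i\ge0$. Then there is a linear functional $\ell\le q$ with $\ell(v_t)\ge b_t$ for all $t$.

### 4.1 Arbitrary covariance kernels

**Theorem 2.** Let $\|h\|=1$.

(a) The function $p\mapsto e_p(h)$ is nonincreasing on $[1,\infty]$, with $e_1(h)=e_*(h)$ and $e_\infty(h)=\sup_t\delta_h(t)^2/K(t,t)$.

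(b) With $\Sigma$ ranging over positive trace-class operators,
$$e_2(h)=\min\{\operatorname{tr}\Sigma:\ \langle\Sigma\phi_t,\phi_t\rangle\ge\delta_h(t)^2\text{ for all }t\}.$$
A finite weight $w\neq0$ is optimal if and only if some feasible $\Sigma$ has its range in the top eigenspace of $C_w$ and meets the constraint with equality $w$-almost everywhere.

(c) We have $e_2(h)\ge(2/\pi)\,e_*(h)$. No larger constant is valid for all families $(\phi_t)$ and all $h$.

*Proof.* (a) If $\Phi'\le\Phi$ and $\Phi'(\delta_h)=\Phi(\delta_h)$, then $\Phi'$ is at least as efficient as $\Phi$ at $h$. Let $\Phi$ be monotone. The Hahn–Banach and Riesz theorems give a finite signed measure $\nu$ with $\int\delta_h\,d\nu=\Phi(\delta_h)$ and $|\int f\,d\nu|\le\Phi(f)$ for all $f$. Then
$$\int|f|\,d|\nu|=\sup_{|f'|\le|f|}\int f'\,d\nu\le\Phi(f),$$
with equality at $\delta_h$. Hence $e_1=e_*$.

For $p<p'<\infty$, normalize $\int|\delta_h|^{p'}dw=1$. By Hölder's inequality, the $L^p(|\delta_h|^{p'-p}w)$ norm is at most the $L^{p'}(w)$ norm, again with equality at $\delta_h$. Finally, a weighted supremum has efficiency at most $\sup_t\delta_h(t)^2/K(t,t)$. Point evaluations approach this value and are $L^p$ rules for every $p$.

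(b) For feasible $\Sigma$,
$$\int\delta_h^2\,dw\le\operatorname{tr}(\Sigma C_w)\le\lambda_1(w)\operatorname{tr}\Sigma.\tag{5}$$
Conversely, apply the Mazur–Orlicz theorem on the self-adjoint operators of finite rank, with
$$q(A):=e_2(h)\sup_{\|g\|\le1}\langle Ag,g\rangle,\qquad v_t:=\phi_t\otimes\phi_t,\qquad b_t:=\delta_h(t)^2.$$
Since $\ell\le q$, the quadratic form $g\mapsto\ell(g\otimes g)$ is bounded and nonnegative. It defines a feasible positive operator $\Sigma$. Applying $\ell\le q$ to finite-rank projections gives $\operatorname{tr}\Sigma\le e_2(h)$. The optimality criterion is the case of equality in (5).

(c) Let $\xi$ be a centered Gaussian element of $\mathbb H$ whose covariance is a minimizer in (b). Then $|\delta_h(t)|\le\sqrt{\pi/2}\;\mathbb E|\delta_\xi(t)|$ for every $t$. For monotone $\Phi$, Jensen's inequality gives
$$\Phi(\delta_h)\le\sqrt{\pi/2}\;\mathbb E\Phi(\delta_\xi)\le\sqrt{\pi/2}\;\sigma_\Phi\,\mathbb E\|\xi\|\le\sigma_\Phi\sqrt{\pi e_2(h)/2}.$$

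For sharpness, let $t$ range over the sphere of radius $\sqrt d$ in $\mathbb R^d$. Take $\phi_t=(\varepsilon,t)$ and $h=(1,0)$ in $\mathbb R\times\mathbb R^d$. For a probability measure $w$, the lower block of $C_w$ has trace $d$. Thus $\lambda_1(w)\ge1$ and $e_2(h)\le\varepsilon^2$. The $L^1$ rule with uniform weight has efficiency at least $\varepsilon^2/(\varepsilon+m_d)^2$, where $m_d$ is the mean of $|t_1|$ over the sphere. Since $m_d\to\sqrt{2/\pi}$, it suffices to let $d\to\infty$ and $\varepsilon\to0$. ∎

### 4.2 Nonnegative covariance kernels

For a finite measure $\mu$, put $g_\mu:=\int\phi_t\,d\mu$. Let $\mathcal C$ be the closed convex cone generated by the $\phi_t$. When $K\ge0$, the loss in Theorem 2(c) disappears and the operator $\Sigma$ can be taken of rank one.

**Theorem 3.** Assume $K\ge0$.

(a) For $\mu\ne0$, the weight $dw_\mu:=d\mu/\delta_{g_\mu}$ satisfies $\lambda_1(w_\mu)=1$. In every direction $h$, it is at least as efficient as the rules $\int|f|\,d\mu$ and $|\int f\,d\mu|$.

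(b) For every $f\in C_0$, with $\min\emptyset:=\infty$,
$$\sup_w\frac{\int f^2\,dw}{\lambda_1(w)}=\sup_\mu\frac{(\int|f|\,d\mu)^2}{\|g_\mu\|^2}=\min\{\|g\|^2:\delta_g\ge|f|\}.\tag{6}$$

(c) For $h\neq0$, there is a unique element $h^\sharp$ of least norm with $\delta_{h^\sharp}\ge|\delta_h|$. It belongs to $\mathcal C$, and
$$e_p(h)=e_*(h)=\frac{\|h^\sharp\|^2}{\|h\|^2},\qquad1\le p\le2.$$
This value is one if $h$ or $-h$ belongs to $\mathcal C$.

*Proof.* (a) The function $k(s):=\delta_{g_\mu}(s)=\int K(s,t)\,d\mu(t)$ is continuous and positive on the support of $\mu$. Hence $w:=w_\mu$ is a Radon measure. On that support,
$$2u(s)u(t)\le u(s)^2\frac{k(t)}{k(s)}+u(t)^2\frac{k(s)}{k(t)}.$$
For bounded $u$ with compact support, the condition $K\ge0$ therefore gives
$$\Big\|\int u(t)\phi_t\,dw(t)\Big\|^2\le\iint K(s,t)\,u(s)^2\frac{k(t)}{k(s)}\,dw(t)\,dw(s)=\int u^2\,dw.$$
By duality, $\int\delta_g^2\,dw\le\|g\|^2$ for all $g$. Equality holds at $g_\mu$, because $\int k\,d\mu=\|g_\mu\|^2$. Thus $\lambda_1(w)=1$. The Cauchy–Schwarz inequality gives
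$$\Big(\int f\,d\mu\Big)^2\le\Big(\int|f|\,d\mu\Big)^2\le\|g_\mu\|^2\int f^2\,dw_\mu.\tag{7}$$
In particular, both competing rules have $\sigma_\Phi=\|g_\mu\|$. The comparison is (7) with $f=\delta_h$.

(b) Denote the three quantities in (6) by $A_1,A_2,A_3$. Compactly supported $\mu$ suffice in $A_2$, and for these $w_\mu$ is finite. So (7) gives $A_2\le A_1$. If $\delta_g\ge|f|$, then $\int f^2dw\le\lambda_1(w)\|g\|^2$, whence $A_1\le A_3$. If $A_2<\infty$, apply the Mazur–Orlicz theorem with $q=\sqrt{A_2}\,\|\cdot\|$, $v_t=\phi_t$ and $b_t=|f(t)|$. It produces a feasible $g$ with $\|g\|^2\le A_2$.

(c) For $f=\delta_h$ we have $A_1\le\|h\|^2$. The feasible set is thus nonempty, closed and convex, so $h^\sharp$ exists and is unique. By (6), $e_2(h)=\|h^\sharp\|^2/\|h\|^2$. Every monotone rule satisfies $\Phi(\delta_h)\le\Phi(\delta_{h^\sharp})\le\sigma_\Phi\|h^\sharp\|$. Hence $e_*=e_2$, and Theorem 2(a) covers $1\le p<2$.

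If $h^\sharp\ne0$, use (6) to choose $\mu_j$ with $\|g_{\mu_j}\|=\|h^\sharp\|$ and $\int|\delta_h|\,d\mu_j\to\|h^\sharp\|^2$. Since
$$\int|\delta_h|\,d\mu_j\le\int\delta_{h^\sharp}\,d\mu_j=\langle h^\sharp,g_{\mu_j}\rangle\le\|h^\sharp\|^2,$$
we obtain
$$g_{\mu_j}\to h^\sharp,\qquad\int(\delta_{h^\sharp}-|\delta_h|)\,d\mu_j\to0.\tag{8}$$
In particular, $h^\sharp\in\mathcal C$. Finally, if $\pm h$ is a limit of elements $g_\mu$, then $A_2\ge\|h\|^2$. ∎

Estimating parameters does not destroy the sign condition if the test functions are convex relative to the scores. This follows from a classical determinant identity (see Karlin and Studden, 1966).

**Lemma 2.** Let $P$ be a distribution on the line, and let $u_0=1,u_1,\dots,u_d$ be linearly independent in $L^2(P)$. Let $\phi_t$ be the residual of $\psi_t\in L^2(P)$ after projection onto their span. Let $V_t(x_0,\dots,x_{d+1})$ be the determinant with rows $(u_0,\dots,u_d,\psi_t)(x_i)$. If every $V_t$ is nonnegative for $x_0<\dots<x_{d+1}$, then $K\ge0$. If these determinants are positive and $P$ is continuous, then $K>0$.

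*Proof.* Replacing $\psi_t$ by $\phi_t$ does not change $V_t$. Expanding both determinants at independent $P$-distributed arguments gives
$$\mathbb E[V_sV_t]=(d+2)!\,\det(\mathbb E[u_iu_j])\,K(s,t).$$
The product $V_sV_t$ is symmetric in its arguments, so its sign is determined by ordered arguments. ∎

**Remark 2.** For $d=1$ and increasing $u_1$, the condition says that $\psi_t$ is a convex function of $u_1$. With maximum likelihood estimation, Theorem 3 therefore covers the empirical Laplace transform under the exponential and Rayleigh families, and the empirical generating function under the Poisson family. It also covers the empirical characteristic function under the univariate normal family, when real and imaginary parts receive separate weights. These parts are uncorrelated. For $s,t>0$, their kernels are $e^{-(s^2+t^2)/2}$ times $\cosh st-1-s^2t^2/2$ and $\sinh st-st$, respectively.

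## 5 Optimal Stein–Laplace tests

We return to the setting of Section 3 and abbreviate $\chi_t:=\chi_{\alpha,t}$.

### 5.1 The optimal weight

Let $\mathcal M$ be the set of Radon measures $\mu$ on $[0,\infty)$ for which $v_\mu:=\int\chi_t\,d\mu$ belongs to $L^2(\mathcal P(\alpha))$. Extend the notation $g_\mu$ to the projection of $v_\mu$ onto $\mathbb H$. Fubini's theorem gives $\langle g,g_\mu\rangle=\int\delta_g\,d\mu$ for $g\in\mathbb H$. Moreover,
$$v_\mu(x)=\frac{\alpha+1}x\,u(x)-u'(x),\qquad u(x):=\int\frac{e^{-t(x-1)}}{1+t}\,d\mu(t).\tag{9}$$
By Bernstein's theorem, finite functions of the form $u$ are precisely the completely monotone functions on $(1,\infty)$.

**Lemma 3.** (a) We have $K>0$. The map $g\mapsto\delta_g$ is injective on $\mathbb H$, and each $\delta_g$ is analytic on $(0,\infty)$.

(b) The map $\mu\mapsto g_\mu$ is a bijection from $\mathcal M$ onto $\mathcal C$. If $g_{\mu_j}\to g$, a subsequence of $(\mu_j)$ converges vaguely to the measure representing $g$.

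*Proof.* (a) With $x=e^y$,
$$(1+t)\frac{d^2}{dy^2}\chi_t(e^y)=\Big(t^3x^2+\alpha t^2x+(\alpha+1)t+\frac{\alpha+1}x\Big)e^{-t(x-1)}>0.$$
Lemma 2 gives $K>0$. Analyticity is that of a Laplace transform. The identity
$$\frac{e^{-tx}}x=\int_1^\infty r^{-\alpha-2}\Big(rt+\frac{\alpha+1}x\Big)e^{-rtx}\,dr$$
shows that $\delta_g=0$ implies $\mathbb E[g(X)X^{-1}e^{-tX}]=0$ for all $t>0$. Hence $g=0$.

(b) By dominated convergence, $v_\mu(x)\to0$ as $x\to\infty$. If $g_\mu=g_{\mu'}$, then $v_\mu-v_{\mu'}$ is a combination of $1$ and $\log x$, and so it vanishes. By (9), the two functions $u$ differ by a multiple of $x^{\alpha+1}$. They are bounded at infinity, so they agree, and $\mu=\mu'$.

Suppose next that $v_{\mu_j}\to v$ in $L^2$. Along a subsequence, the convergence holds almost everywhere. We have
$$x^{-1}e^{-t(x-1)}\le\chi_t(x)\le(\alpha+1)e^{-t(x-1)}.\tag{10}$$
The lower bound gives $\sup_j\int e^{-\varepsilon t}d\mu_j<\infty$ for every $\varepsilon>0$. A further subsequence converges vaguely to some $\mu$. The upper bound then gives $v_{\mu_j}(x)\to v_\mu(x)$ for $x>1$, so $v=v_\mu$.

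Now assume only that $g_{\mu_j}\to g$. If the norms $\|v_{\mu_j}\|$ were unbounded, a subsequence of $v_{\mu_j}/\|v_{\mu_j}\|$ would converge to a nonzero combination of $1$ and $\log x$. By the previous paragraph, this limit would vanish at infinity, which is impossible. Hence $v_{\mu_j}-g_{\mu_j}$ is bounded in a two-dimensional space, and a subsequence of $(v_{\mu_j})$ converges. This proves the last claim and shows that the image of $\mathcal M$ is closed. Restricting $\mu$ to bounded intervals shows that the image lies in $\mathcal C$, so it equals $\mathcal C$. ∎

The next theorem settles the choice of weight for $S_n$.

**Theorem 4.** Let $h\in\mathbb H\setminus\{0\}$, and let $\mu_h\in\mathcal M$ represent $h^\sharp$.

(a) No monotone rule and no signed integral $|\int f\,d\mu|$ with $\mu\ge0$ has efficiency above $e_*(h)=\|h^\sharp\|^2/\|h\|^2$.

(b) The measure $\mu_h$ is carried by $\{t:\delta_{h^\sharp}(t)=|\delta_h(t)|\}$. The weight
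$$dw_h:=\frac{d\mu_h}{|\delta_h|}$$
satisfies $e(w_h,h)=e_*(h)$. Up to a constant factor, it is the only Radon measure with this property.

(c) We have $e_*(h)=1$ if and only if
$$\pm h(x)=c_0+c_1\log x+\frac{\alpha+1}x\,u(x)-u'(x)$$
for constants $c_0,c_1$ and a completely monotone function $u$ on $(1,\infty)$. In every other case, the support of $w_h$ has no accumulation point in $(0,\infty)$.

*Proof.* Part (a) follows from Theorem 3 and Lemma 3(a).

(b) By (8) and Lemma 3(b), $\mu_h$ is a vague limit of measures $\mu_j$ with $\int(\delta_{h^\sharp}-|\delta_h|)\,d\mu_j\to0$. The integrand is continuous and nonnegative, so it vanishes $\mu_h$-almost everywhere.

Since $\delta_h\neq0$, we have $\mu_h\ne0$, and $k:=\delta_{h^\sharp}=\int K(\cdot,t)\,d\mu_h(t)$ is positive. Thus $dw_h=d\mu_h/k$. The argument for Theorem 3(a) gives $\lambda_1(w_h)=1$, and
$$\int\delta_h^2\,dw_h=\int k\,d\mu_h=\|h^\sharp\|^2.$$

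Let $w$ be any optimal weight, scaled so that $\lambda_1(w)=1$. Then
$$\|h^\sharp\|^2=\int\delta_h^2\,dw\le\int k^2\,dw\le\|h^\sharp\|^2.$$
The nonnegative quadratic form $\|g\|^2-\int\delta_g^2\,dw$ therefore vanishes at $h^\sharp$. Hence $\langle g,h^\sharp\rangle=\int\delta_g\,k\,dw$ for all $g$. By the Cauchy–Schwarz inequality,
$$\Big\|h^\sharp-\int_{[0,\tau]}\phi_t\,k(t)\,dw(t)\Big\|^2\le\int_{(\tau,\infty)}k^2\,dw\to0\qquad\text{as }\tau\to\infty.$$
Lemma 3(b) now gives $k\,dw=d\mu_h$.

(c) By (9) and Lemma 3(b), the displayed representation means that $\pm h\in\mathcal C$. This is sufficient by Theorem 3(c).

Conversely, let $\|h^\sharp\|=\|h\|$. Let $g_+$ and $g_-$ be represented by the restrictions of $\mu_h$ to $\{\delta_h>0\}$ and $\{\delta_h<0\}$. By (b),
$$\|h\|^2=\int|\delta_h|\,d\mu_h=\langle h,g_+-g_-\rangle\le\|h\|\big(\|h\|^2-4\langle g_+,g_-\rangle\big)^{1/2}.$$
Since $K>0$, one of $g_+$ and $g_-$ must vanish. Equality in the Cauchy–Schwarz inequality then gives $h=\pm h^\sharp$.

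Finally, suppose that the support of $w_h$ accumulates in $(0,\infty)$. Analyticity gives $\delta_{h^\sharp}=\delta_h$ or $\delta_{h^\sharp}=-\delta_h$ identically. Injectivity gives $\pm h=h^\sharp\in\mathcal C$. ∎

**Remark 3.** The weight $w_h$ may be discrete or have infinite mass. Restrict it to $[0,\tau]$ and add $\varepsilon$ times the weight of $S_n$. The resulting test is omnibus and is covered by Theorem 1. Its largest eigenvalue is at most $1+O(\varepsilon)$, so its efficiency tends to $e_*(h)$ as $\tau\to\infty$ and $\varepsilon\to0$. Requiring consistency therefore does not lower the supremum.

For power perturbations of the Pareto density, the optimal weight is explicit. Write $I_\nu(t):=\int_1^\infty x^{-\nu}e^{-tx}\,dx$.

**Corollary 1.** For $\rho>1$, the test based on
$$S_n^{(\rho)}:=\int_0^\infty\frac{D_n(t)^2\;t^{\rho-2}}{\rho e^{-t}+\widehat\alpha_n^2\,I_{\widehat\alpha_n+2}(t)-(\widehat\alpha_n+\rho)^2\,I_{\widehat\alpha_n+\rho+2}(t)}\,dt$$
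is omnibus. At every $\alpha$, it has efficiency one against the score $x^{-\rho}-\alpha/(\alpha+\rho)$. The test based on $S_n^{(2)}$ is strictly more efficient than the test based on $T_n$ in every direction, except for the one direction in which both have efficiency one.

*Proof.* For $d\mu=(1+t)e^{-t}t^{\rho-2}dt$, we have $v_\mu(x)=\Gamma(\rho-1)(\alpha+\rho)x^{-\rho}$. The projection of $x^{-\rho}$ onto $\mathbb H$ is
$$h(x)=x^{-\rho}-\frac\alpha{\alpha+\rho}+\frac{\alpha^2\rho}{(\alpha+\rho)^2}\Big(\log x-\frac1\alpha\Big).$$
Integration by parts gives
$$
\begin{aligned}
(1+t)e^{-t}\delta_h(t)&=\alpha h(1)e^{-t}+\mathbb E[h'(X)e^{-tX}]\\
&=\frac{\alpha\rho}{(\alpha+\rho)^2}\big\{\rho e^{-t}+\alpha^2I_{\alpha+2}(t)-(\alpha+\rho)^2I_{\alpha+\rho+2}(t)\big\}.
\end{aligned}
$$
Thus $S_n^{(\rho)}$ is proportional to $\int\Delta_n^2\,dw_\mu$ at the fitted shape. The expression in braces is positive because $K>0$. It is asymptotic to $\rho e^{-t}$ as $t\to\infty$, locally uniformly in $\alpha$. The weight is therefore finite, has full support and is continuous in $\alpha$ in total variation. Remark 1 and Theorems 1 and 3(a) apply.

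For $\rho=2$, $\mu$ is the measure defining $T_n$. Equality throughout (7) forces $f$ to be proportional to $\delta_{g_\mu}$, so strictness follows from Lemma 3(a). ∎

These weights grow exponentially relative to the weight of $S_n$. The next corollary shows how rarely the unweighted statistic is the right choice.

**Corollary 2.** The statistic $S_n$ attains $e_*(h)$ for exactly one direction $h$, up to scalar multiples.

*Proof.* Its weight $w$ is finite, and each top eigenvector of $C_w$ has efficiency one. The top eigenspace thus lies in $\mathcal C\cup(-\mathcal C)$. Nonzero elements of this set are never orthogonal, so the eigenspace is one-dimensional. If $w$ is optimal for $h$, Theorem 4(b) and (c) force $e(w,h)=1$, so $h$ lies in that eigenspace. ∎

**Remark 4.** Theorem 4(c) sorts several alternatives from the simulation study of Bhati, Ebner and Khandelwal (2026). The tilted Pareto score $1-2/x$ and the inverse-beta score $1-\sum_{j\ge1}x^{-j}/j$ have $e_*=1$. The Benini, log-gamma and Dhillon scores are not of the form $c_0+c_1\log x+o(1)$ at infinity. Against each of these three alternatives, the efficiency of all monotone rules is bounded away from one.

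### 5.2 Weakly represented departures

Put $B_j:=\{t:2^j\le1+t<2^{j+1}\}$ and $b_j(h):=2^{j/2}\sup_{t\in B_j}|\delta_h(t)|$ for $j\ge0$. For $\|h\|=1$, the number $b_j(h)$ is comparable to the largest absolute correlation of $h$ with a function $\phi_t$ of scale $2^j$.

**Proposition 1.** For $2\le p\le\infty$, there is a constant $C=C(\alpha,p)$ such that
$$C^{-1}\|(b_j(h))\|_{\ell^p}^2\le e_p(h)\le C\,\|(b_j(h))\|_{\ell^p}^2\qquad\text{whenever }\|h\|=1.$$
Consequently, $\inf_he_*(h)=0$, and $\inf_he_p(h)/e_2(h)=0$ for every $p>2$.

*Proof.* We have
$$K(s,t)=\mathbb E[\chi_s\chi_t]-\frac{\alpha^2}{(1+s)(1+t)}-\alpha^2c(s)c(t),\qquad-\frac1{1+t}\le c(t)\le0.$$
By (10), $\mathbb E[\chi_s\chi_t]$ is comparable to $(1+s+t)^{-1}$. Hence $K(s,t)\le C/(1+s+t)$. We also get $K\ge C^{-1}2^{-j}$ on $B_j\times B_j$, using positivity and continuity of $K$ for small $j$. The case $p=\infty$ now follows from Theorem 2(a).

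Let $\Phi$ be the $L^p(w)$ norm with $p<\infty$. Taking $g=\phi_s/\|\phi_s\|$ with $s\in B_j$ shows that $2^{-jp/2}w(B_j)\le C\sigma_\Phi^p$. Summing over the blocks gives the upper bound.

For the lower bound, choose $t_j\in B_j$ nearly maximizing $|\delta_h|$. The vectors $2^{j/2}\phi_{t_j}$ have inner products at most $C2^{-|i-j|/2}$. Therefore $\sum_j2^j\delta_g(t_j)^2\le C\|g\|^2$ for all $g$. The weight with mass $2^{jp/2}$ at $t_j$ for $j\le J$ thus has $\sigma_\Phi\le C$. Let $J\to\infty$.

Next, take an orthonormal sequence in $\mathbb H$ supported in $[2,3]$. Its drifts tend to zero uniformly and are bounded by $Ce^{-t}$, so $e_*=e_2$ tends to zero along it.

Finally, let $h$ be the normalization of $\sum_{j<J}2^{j/2}\phi_{t_j}$, with arbitrary $t_j\in B_j$. Since $h\in\mathcal C$, we have $e_2(h)=1$. The kernel bounds give $b_j(h)\le CJ^{-1/2}$ for all $j$, while $\sum_jb_j(h)^2\le C$. Thus $e_p(h)\le CJ^{2/p-1}$. ∎

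The exponent two is therefore critical. Every $p\in[1,2]$ reaches the optimum, and every $p>2$ can fall arbitrarily far short of it.

### 5.3 Data-driven weights

Let $K_a$ denote the kernel at shape $a$. For $\tau\in\mathbb N$, define
$$\Lambda_{n,\tau}:=\max_\mu\Big\{2\int|\Delta_n|\,d\mu-\iint K_{\widehat\alpha_n}\,d\mu\,d\mu\Big\},$$
where $\mu$ ranges over finite measures on $[0,\tau]$. Optimizing over the total mass of $\mu$ and using (6) shows that $\Lambda_{n,\tau}$ is the supremum of $\int\Delta_n^2\,dw/\lambda_1(w)$ over all weights on $[0,\tau]$, with $\lambda_1$ taken at the fitted shape. A concave quadratic maximization thus replaces all eigenvalue calculations.

Let $\widehat p_{n,\tau}$ be the exact $p$-value of $\Lambda_{n,\tau}$ from Section 2.2, and put $\widehat p_n^{\,*}:=\inf_{\tau\ge1}2^\tau\widehat p_{n,\tau}$. The resulting test plays the role for monotone rules that the Berk–Jones test plays for weighted suprema.

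**Theorem 5.** (a) Rejecting when $\widehat p_n^{\,*}\le\beta$ gives an omnibus test of level $\beta$. For every $\alpha$ and every path satisfying (3),
$$\liminf_{\beta,\theta\to0}\frac{n_0}{N(\beta,\theta)}\ge e_*(h).$$

(b) Fix $\tau$. Consider tests that reject when $\Delta_n\in R_{\widehat\alpha_n}$, where the measurable regions $R_a$ may depend arbitrarily on $n$, $\beta$ and $F_\theta$. Assume that $\mathbb P_{H_0}[\Delta_n^a\in R_a]\le\beta$ for all $a$. Assume also that $f'\in R_a$ whenever $f\in R_a$ and $f'\ge|f|$ on $[0,\tau]$. If $\beta,\theta\to0$ and $n_0/n\to e'\in(e_*(h),\infty)$, then the power at $F_\theta$ tends to zero.

*Proof.* (a) The level follows from Bonferroni's inequality. Consistency follows as in Remark 1, already from $\tau=1$. The square root of $\Lambda_{n,\tau}$ is given by the rule
$$\Phi_a(f):=\sup_\mu\frac{\int|f|\,d\mu}{(\iint K_a\,d\mu\,d\mu)^{1/2}}.$$
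Since $K_a$ is positive on $[0,\tau]^2$ and jointly continuous, this rule meets the requirements of Section 2.1. By Theorem 3(a) and (7), $\sigma_\Phi=1$. By (6), its efficiency increases to $e_*(h)$ as $\tau\to\infty$. For fixed $\tau$, the factor $2^\tau$ does not affect the limit in Theorem 1.

(b) Choose $\varepsilon>0$ with $(1+2\varepsilon)^2e_*(h)<e'$. The function $k:=\delta_{h^\sharp}$ has a positive minimum $m$ on $[0,\tau]$. By Lemma 1(a), $|\Delta_n|\le(1+\varepsilon)\theta k$ on this interval with probability tending to one.

If the test rejects on this event, then $R_{\widehat\alpha_n}$ contains the ball of radius $\varepsilon m\theta$ about $(1+2\varepsilon)\theta k$. By Lemma 1(b), uniformly over shapes approaching $\alpha$, this ball has null probability at least
$$\beta^{(1+2\varepsilon)^2e_*(h)/e'+o(1)}>\beta.$$
This contradicts the level, so the rejection probability tends to zero. ∎

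Part (b) includes tests that take the smallest $p$-value over any collection of weights and monotone norms on $[0,\tau]$, even if the collection is chosen with knowledge of the alternative.

## 6 Two classical families of tests

### 6.1 Weighted Cramér–von Mises tests

For testing uniformity, $\mathbb H$ consists of the centered functions in $L^2(0,1)$ and $\phi_t=\mathbf 1_{[0,t]}-t$ for $0<t<1$. Thus $K(s,t)=\min(s,t)-st$ and $\delta_h(t)=\int_0^th$.

**Corollary 3.** Let $M$ be the least concave majorant of $|\delta_h|$ on $[0,1]$. The best efficiency of any monotone norm of the empirical process is
$$e_*(h)=\frac{\int_0^1M'(t)^2\,dt}{\int_0^1h(t)^2\,dt}.$$
The Cramér–von Mises weight $w=-M''/M$ satisfies $e(w,h)=e_*(h)$.

*Proof.* Elements of $\mathcal C$ are nonincreasing. Hence $M_1:=\delta_{h^\sharp}$ is concave and $M\le M_1$. Put $\mu:=-M''$ and $\mu_1:=-M_1''$. Both functions vanish at the endpoints, and $K$ is the Green function of the interval. Therefore
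$$\int M'^2=\int M\,d\mu\le\int M_1\,d\mu=\int M\,d\mu_1\le\int M_1\,d\mu_1=\|h^\sharp\|^2.$$
Uniqueness gives $h^\sharp=M'$. The argument for Theorem 3(a) gives $\lambda_1(w)=1$. Since $M$ is locally affine wherever $M>|\delta_h|$, we have $\int\delta_h^2\,dw=\int M\,d\mu$. ∎

For monotone $h$ the efficiency is one, as in the optimal tests of Gregory (1980). A linear $h$ gives the Anderson–Darling weight.

For a change of scale in the standard normal law, the drift at the quantile $x$ has modulus $|x|\varphi(x)$, where $\varphi$ is the normal density. On the probability scale, the majorant is flat for $|x|\le1$ and agrees with this modulus elsewhere. Hence
$$e_*=\frac12\int_{|x|>1}(x^2-1)^2\varphi(x)\,dx=2\varphi(1)+2\int_1^\infty\varphi(x)\,dx\approx0.801.$$

### 6.2 Laplace tests of exponentiality

The test functions $e^{-ty}$ of Henze (1993) can be expanded in the Laguerre polynomials $L_j$. With $r=t/(1+t)$,
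$$e^{-ty}=(1-r)\sum_{j\ge0}r^jL_j(y).$$
After scale estimation and positive rescaling, we may take $\phi_r=\sum_{j\ge0}r^jL_{j+2}$. Then $K(r,s)=1/(1-rs)>0$.

**Corollary 4.** For these test functions, $e_*=1$ against the Weibull, gamma, Makeham and linear failure rate alternatives. In contrast,
$$e_*(L_{k+2})=\frac{k^k}{(k+1)^{k+1}},\qquad k\ge1.$$

*Proof.* Up to sign, scale and affine terms, the four scores are $(y-1)\log y$, $-\log y$, $e^{-y}$ and $y^2$. Their coefficients at $L_{j+2}$ are proportional to $1/(j+1)$, $1/(j+2)$, $2^{-j}$ and $\mathbf 1_{\{j=0\}}$. These are square-summable moment sequences of measures on $[0,1)$, so the projected scores lie in $\mathcal C$.

For $h=L_{k+2}$, we have $\delta_h(r)=r^k$. Put $s^2:=k/(k+1)$ and $g:=s^k(1-s^2)\phi_s$. The function $r^k(1-sr)$ is maximal at $r=s$, so $\delta_g\ge\delta_h$. Hence $e_*(h)\le\|g\|^2=s^{2k}(1-s^2)$. The point mass at $s$ attains this bound. ∎

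Thus no weight or monotone norm gives these tests an efficiency above $1/4$ against the third Laguerre component. The four standard alternatives cannot reveal this limitation, since all of them lie in the cone where full efficiency can be approached.

## 7 Conclusion

For characterizations with a nonnegative covariance kernel, one obstacle problem determines the best weight and the best efficiency of any monotone norm. For other kernels, the best $L^2$ efficiency is the value of a semidefinite program and lies within the sharp factor $2/\pi$ of the best monotone efficiency. For the Stein–Laplace tests, the signed integral is dominated by an explicit omnibus statistic, the unweighted squared discrepancy is optimal in a single direction, and complete monotonicity describes the alternatives against which nothing need be lost.

These comparisons concern close alternatives and small levels. They do not order the powers at a fixed level and sample size, and the finite-sample performance of $S_n^{(\rho)}$ and $\Lambda_{n,\tau}$ has not been examined here. The upper bounds cover fixed monotone rules on the whole half-line and arbitrary monotone rejection regions on bounded intervals. They do not cover weights whose mass escapes to infinity with $n$. Nor do they apply to integrals against weights of both signs, which can approximate any score test by Lemma 3(a).

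## References

Allison, J. S. and Santana, L. (2015). On a data-dependent choice of the tuning parameter appearing in certain goodness-of-fit tests. *J. Stat. Comput. Simul.* 85, 3276–3288.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23, 193–212.

Baringhaus, L. and Henze, N. (1991). A class of consistent tests for exponentiality based on the empirical Laplace transform. *Ann. Inst. Statist. Math.* 43, 551–564.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47, 47–59.

Bhati, D., Ebner, B. and Khandelwal, S. (2026). Testing the Pareto law through a Stein-Laplace characterization. arXiv:2611.22932.

Bhati, D. and Khandelwal, S. (2026). Laplace transform driven Stein-type goodness-of-fit tests for Pareto distribution. arXiv:2604.22486.

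Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Cuparić, M., Milošević, B. and Obradović, M. (2019). New $L^2$-type exponentiality tests. *SORT* 43, 25–50.

Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B., Jiménez-Gamero, M. D. and Milošević, B. (2024). Eigenvalues approximation of integral covariance operators with applications to weighted $L^2$ statistics. arXiv:2408.08064.

Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.

Gregory, G. G. (1980). On efficiency and optimality of quadratic tests. *Ann. Statist.* 8, 116–131.

Henze, N. (1993). A new flexible class of omnibus tests for exponentiality. *Comm. Statist. Theory Methods* 22, 115–133.

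Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Mazur, S. and Orlicz, W. (1953). Sur les espaces métriques linéaires (II). *Studia Math.* 13, 137–179.

Meintanis, S. G., Milošević, B. and Obradović, M. (2022). Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604.

Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237–323.

Tenreiro, C. (2019). On the automatic selection of the tuning parameter appearing in certain families of goodness-of-fit tests. *J. Stat. Comput. Simul.* 89, 1780–1797.

Wieand, H. S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. *Ann. Statist.* 4, 1003–1011.
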